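# A Stochastic Perceptron that Accelerates in the Margin (and Optimal Rates for Lipschitz Interpolation)

Claude

*Autonomous unpublished manuscript*

## Abstract

On data separable with margin $\tau$, the perceptron makes up to $1/\tau^2$ mistakes. Acceleration improves the dependence on the margin for full-batch methods, but the accelerated stochastic perceptron of Vaswani, Bach and Schmidt has a worse dependence and needs a finite support. We give a perceptron with momentum that makes $\tilde O(\sqrt d/\tau)$ mistakes in expectation on i.i.d. examples from any separable distribution in $\mathbb R^d$. It stores two vectors, spends $O(d)$ time per example, and also satisfies the classical $O(1/\tau^2)$ bound. The method is heavy-ball SGD with a random step-size, chosen so that the expected squared norm of the momentum stays $\tilde O(d)$. We prove this by an entropy argument that uses no growth condition. For Lipschitz convex losses under interpolation, the same iteration gives an $\tilde O(\sqrt d/k)$ rate from $k$ samples. Up to a logarithmic factor, this rate is optimal among all algorithms.

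## 1 Introduction

Stochastic gradient methods are attractive because they process one example at a time, with time and memory linear in the dimension $d$. The oldest of them is the perceptron, which makes at most $1/\tau^2$ mistakes on data with margin $\tau$ [2]. When the whole dataset is available in each iteration, acceleration finds a separator in $\tilde O(1/\tau)$ passes [3, 4, 5]. Ji et al. [5] also propose a sampled variant, but do not analyse it with non-zero momentum.

Vaswani, Bach and Schmidt [1] brought acceleration to the stochastic perceptron through the strong growth condition. For the uniform distribution on $c$ points, their method has error $O(c^2/(\tau^6k^2))$ after $k$ iterations. This bound becomes non-trivial at $k\approx c/\tau^3$. By then the ordinary perceptron has already terminated, since it needs at most $c/\tau^2$ examples in expectation. We therefore ask whether *momentum can improve the dependence of a stochastic perceptron on the margin.*

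Existing techniques do not answer this question. Single-sample acceleration is available for least squares [6, 7] and for generalized linear prediction [8], under conditioning assumptions that separability does not provide. Momentum has also been added to sampling methods for finite systems of inequalities [9]. Second-order and rescaled perceptrons [10, 11] can beat $1/\tau^2$, but they store a $d\times d$ matrix. Recursive cutting planes [12] work in nearly linear memory, at a cost exponential in $d$. Moreover, when an adversary chooses the violated constraints, Blanchard [13] shows that the exponent $2$ is essentially optimal for feasibility problems in nearly linear memory.

In this paper, we show that independent examples permit acceleration. Our contributions are as follows.

- In Section 3, we introduce a step-size rule under which gradient noise does not accumulate in the momentum.
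- In Section 4, we deduce an $\tilde O(\sqrt d/\tau)$ mistake bound for every separable distribution. Up to logarithms, this improves on the perceptron whenever $d<1/\tau^2$. No learner can improve on it for larger $d$, as $\lfloor 1/\tau^2\rfloor$ orthonormal points with random labels show. To our knowledge, this is the first distribution-free bound of the form $\mathrm{poly}(d)\,\tau^{-\gamma}$ with $\gamma<2$ for a learner with linear memory.
- In Section 5, we obtain the optimal rate for Lipschitz convex losses under interpolation. As a special case, a non-smooth convex function can be minimized with $\tilde O(\sqrt d/\epsilon)$ queries and $O(1)$ stored vectors. This bears on the memory–query trade-off posed by Woodworth and Srebro [14].

Our construction borrows ideas from sampling. Balancing gradient noise with friction is the principle of stochastic gradient Hamiltonian Monte Carlo [15]. Velocity-jump processes can preserve a Gibbs measure exactly, including with subsampled gradients [16, 17, 18]. Exponential waiting times are used for acceleration in [19], and billiard dynamics for classification in [20]. The change of measure in our proof is of the kind behind Jarzynski's equality [21]. We use these ideas only to bound the energy of the iterates, and we need no estimate of a mixing time.

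## 2 Background

We consider $f(w)=\mathbb E_z f(w,z)$ on $\mathbb R^d$ and observe independent samples $z_0,z_1,\dots$. We write $\nabla f(w,z)$ for a measurable choice of subgradient. Norms are Euclidean, logarithms are natural, $b_+=\max(b,0)$, and $\tilde O$ hides logarithmic factors. The basic assumption is that, for every $z$,

$$f(\cdot,z)\text{ is convex and 1-Lipschitz, and } f(0,z)=0. \tag{A}$$

In binary classification, a sample is a vector $a$, equal to the label times the feature vector. The distribution is *separable with margin $\tau$* if there is a unit vector $u$ such that

$$\|a\|\le 1\quad\text{and}\quad\langle a,u\rangle\ge\tau\qquad\text{almost surely.}$$

A classifier $w$ makes a *mistake* on $a$ if $\langle a,w\rangle\le0$. The perceptron loss $f(w,a)=(-\langle a,w\rangle)_+$ satisfies (A). We take its subgradient to be $-a$ on a mistake and $0$ otherwise.

Low dimension alone does not help the ordinary perceptron. Let $q=\sqrt{1-\tau^2}$, and sample uniformly from the three points $(\pm q,\tau)$ and $(q/2,\sqrt{1-q^2/4})$. Suppose that the last point arrives first. The first coordinate of the iterate then alternates between $\pm q/2$, and each mistake adds $\tau$ to the second coordinate. Mistakes continue until that coordinate exceeds $q^2/(2\tau)$, so there are $\Omega(1/\tau^2)$ of them as $\tau\to0$.

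## 3 SGD with momentum and an energy budget

The algorithm has one parameter $\theta\ge3$. It starts from independent $w_0,v_0\sim N(0,I/d)$. In iteration $i$, it computes $g_i=\nabla f(w_i,z_i)$, draws fresh independent exponential variables $\xi_i,h_i$ of mean $1$, and sets

$$v_{i+1}=v_i-\eta_ig_i,\qquad w_{i+1}=w_i+h_iv_{i+1}. \tag{1}$$

The step-size $\eta_i$ is the unique positive solution of

$$\tfrac12\|v_i-\eta_i g_i\|^2+\theta\eta_i=\tfrac12\|v_i\|^2+\xi_i . \tag{2}$$

Explicitly,

$$\eta_i=\frac{2\xi_i}{b_i+\sqrt{b_i^2+2\xi_i\|g_i\|^2}},\qquad b_i=\theta-\langle g_i,v_i\rangle .$$

For intuition, suppose that $\theta$ is large, so that $\eta\approx\xi/(\theta-\langle g,v\rangle)$. The change in $v$ then has mean approximately $-g/\theta-gg^\top v/\theta^2$ and second moment approximately $2gg^\top/\theta^2$. The rule thus applies friction in the directions that receive noise, and the two balance at unit variance whatever the law of $g$.

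Let

$$M_k=\sum_{i<k}\mathbb P(g_i\ne0),\qquad \delta=e^{-\theta^2/8}.$$

The following theorem is proved in Appendix A.1.

**Theorem 1 (Energy).** *Under (A), for every $\theta\ge3$ and $k\ge1$,*

$$\frac38\,\mathbb E\|v_k\|^2+\frac1\theta\,\mathbb Ef(w_k)\le 2d\log(9k)+\delta M_k .$$

The usual analysis of SGD pays for the squared length of every step. Here the cost per step is $\delta$, which is exponentially small in $\theta^2$, although a typical step-size is about $1/\theta$. The remaining cost is the logarithm of the volume that the iterates can explore.

## 4 Implication for the perceptron

We now run (1)–(2) on the perceptron loss. The momentum changes only on mistakes, and $M_k$ is the expected number of mistakes on the first $k$ examples. The following theorem is proved in Appendix A.2.

**Theorem 2 (Separable data).** *Consider any distribution on $\mathbb R^d$ that is separable with margin $\tau$. If $\theta=4\sqrt{\log(2/\tau)}$, then for every $k\ge1$,*

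$$M_k\le\min\left\{\frac{34}{\tau}\sqrt{d\,\log(9k)\log(2/\tau)},\ \frac{17}{\tau^2}\right\}.$$

*If $\tau$ is unknown, the choice $\theta=\sqrt{8\log(9k)}$ gives $M_k\le 8\sqrt d\,\log(9k)/\tau$.*

Novikoff's proof compares a correlation with $u$, which grows like $\tau M_k$, to a norm, which grows like $\sqrt{M_k}$. We apply the same comparison to the momentum. Theorem 1 replaces the second quantity by $\tilde O(\sqrt d)$.

If $I$ is uniform on $\{0,\dots,k-1\}$, the expected classification error of $w_I$ is $M_k/k=\tilde O(\sqrt d/(\tau k))$. For over-parameterized models, the ambient dimension can be replaced by the rank of the data (Appendix A.3).

**Corollary 1 (Finite support).** *If the support spans a subspace of dimension $r$, the first bound in Theorem 2 holds with $r\log(9kd)$ in place of $d\log(9k)$. If the distribution is uniform on $c$ points, then $w_I$ classifies all of them correctly with probability at least $1/2$ for some $k=\tilde O(c\sqrt r/\tau)$.*

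Since $r\le c$, this is at most $\tilde O(c^{3/2}/\tau)$ iterations. The bound of [1] reaches the same conclusion after $O(c^{3/2}/\tau^3)$ iterations.

## 5 Lipschitz losses under interpolation

We next consider non-negative, convex, 1-Lipschitz losses $\phi(\cdot,z)$ on $\mathbb R^d$, with mean $\phi$. We assume *interpolation*: some $x^*$ in the unit ball has $\phi(x^*,z)=0$ for every $z$. Projected SGD with averaging has the rate $O(1/\sqrt k)$ in this setting [22].

To use Theorem 1, we make the problem homogeneous. Fix $\epsilon\in(0,1]$. For $w=(y,t)\in\mathbb R^{d}\times\mathbb R$, define

$$s=\max(t,\|y\|),\qquad x=y/s,\qquad f(w,z)=\tfrac15\big[s\,(\phi(x,z)-\epsilon)+2(s-t)\big], \tag{3}$$

with $x=0$ when $s=0$. A subgradient of $f(\cdot,z)$ can be computed from one value and one subgradient of $\phi(\cdot,z)$.

Given an even integer $k$, set

$$\theta=\sqrt{8\log(9k)},\qquad B=\sqrt{3(d+1)\log(9k)},\qquad \epsilon=\theta B/k .$$

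If $k<1000B^2$, we run $k$ steps of projected SGD with averaging. Otherwise, we run $k$ iterations of (1)–(2) on the losses (3). We return $x_k$ if $s_k\ge kB/320$, and start a fresh run if not.

**Theorem 3 (Convex).** *Under interpolation, this procedure uses at most $3k$ samples in expectation. For an absolute constant $C$, its output $\hat x$ satisfies*

$$\mathbb E\,\phi(\hat x)\le \frac{C\sqrt d\,\log(9k)}{k}.$$

The proof is in Appendix A.4. A standard construction shows that the rate is optimal up to the logarithm, even with unlimited time and memory (Appendix A.5).

**Proposition 1.** *Let $k\ge d$. Consider any algorithm that observes at most $k$ entire loss functions in expectation. On some instance of the above setting, it has $\mathbb E\,\phi(\hat x)\ge\sqrt d/(4k)$.*

A single function trivially has a common minimizer. Searching for its optimal value gives the following result (Appendix A.6).

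**Corollary 2 (Deterministic objective).** *A convex 1-Lipschitz function can be minimized over the unit ball to accuracy $\epsilon$, with probability at least $2/3$, using $\tilde O(\sqrt d/\epsilon)$ evaluations of its value and a subgradient. The algorithm stores $O(1)$ vectors and uses $O(d)$ operations per evaluation.*

With the same storage and cost per step, the subgradient method guarantees $O(1/\epsilon^2)$ evaluations.

## 6 Conclusion

We showed that momentum reduces the margin dependence of a stochastic perceptron from $1/\tau^2$ to $\tilde O(\sqrt d/\tau)$, assuming only independence and separability. The same mechanism gives the optimal rate for Lipschitz convex losses under interpolation, up to a logarithm.

We do not know whether the mistake bound is optimal among learners with linear memory. Our analysis assumes exact arithmetic, whereas the memory models of [12, 13, 14] count bits. We have neither optimized the constants nor evaluated the method experimentally.

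## References

1. S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models (and an accelerated perceptron). AISTATS, 2019.
2. A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
3. N. Soheili, J. Peña. A smooth perceptron algorithm. SIAM J. Optim., 2012.
4. G. Wang, R. Hanashiro, E. Guha, J. Abernethy. On accelerated perceptrons and beyond. arXiv:2210.09371.
5. Z. Ji, N. Srebro, M. Telgarsky. Fast margin maximization via dual acceleration. arXiv:2107.00595.
6. P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.
7. C. Liu, M. Belkin. Accelerating SGD with momentum for over-parameterized learning. ICLR, 2020.
8. Q. Chen, S. Ding, C. Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951.
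9. M. S. Morshed, M. S. Islam, M. Noor-E-Alam. Accelerated sampling Kaczmarz Motzkin algorithm for the linear feasibility problem. arXiv:1902.03502.
10. N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. SIAM J. Comput., 2005.
11. J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. Math. Program., 2008.
12. M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096.
13. M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. FOCS, 2024.
14. B. Woodworth, N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. COLT, 2019.
15. T. Chen, E. Fox, C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. ICML, 2014.
16. A. Bouchard-Côté, S. Vollmer, A. Doucet. The bouncy particle sampler. JASA, 2018.
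17. J. Bierkens, P. Fearnhead, G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. Ann. Statist., 2019.
18. P. Monmarché, M. Rousset, P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. Stoch. PDE: Anal. Comp., 2023.
19. M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. NeurIPS, 2021.
20. P. Ruján. Playing billiards in version space. Neural Computation, 1997.
21. C. Jarzynski. Nonequilibrium equality for free energy differences. Phys. Rev. Lett., 1997.
22. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

## Appendix A. Proofs

We begin with some consequences of the update rule. By (2),

$$\tfrac12\|v_{i+1}\|^2-\tfrac12\|v_i\|^2=\xi_i-\theta\eta_i, \tag{4}$$

and both sides vanish when $g_i=0$. Since $h_i$ is independent of $v_{i+1}$ and $\mathbb Eh_i^2=2$, it follows that

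$$\mathbb E\|v_k\|^2\le 2k+1,\qquad (\mathbb E\|w_k\|^2)^{1/2}\le1+k\sqrt{2(2k+1)}. \tag{5}$$

These bounds make the expectations below finite.

If $h$ is exponential with mean $1$ and $\Psi$ is bounded and measurable, then

$$\mathbb E\int_0^h\Psi(t)\,dt=\int_0^\infty e^{-t}\Psi(t)\,dt=\mathbb E\Psi(h). \tag{6}$$

Along any line, a convex function is the integral of any selection of its subgradients. Applying (6) conditionally on $(w_i,v_{i+1})$ therefore gives

$$\mathbb Ef(w_{i+1})-\mathbb Ef(w_i)=\mathbb E\langle g_{i+1},v_{i+1}\rangle. \tag{7}$$

### A.1 Proof of Theorem 1

For $\|g\|\le1$ and $v\in\mathbb R^d$, write $b=\theta-\langle g,v\rangle$ and define

$$\psi(g,v)=\log\!\big(1+\mathbf 1_{g\ne0}\,e^{-\theta b/2}\big),\qquad \lambda(g,v)=\frac{b_+}{\theta}\big(1+2\cdot\mathbf 1_{g\ne0}\,e^{-\theta b/2}\big).$$

Let $\Lambda(w,v)=\mathbb E_z\lambda(\nabla f(w,z),v)$. Note that $0\le\Lambda\le3(1+\|v\|/\theta)$.

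**Lemma 1.** *For $\theta\ge3$,*

$$0\le\psi(g,v)\le\log2+\tfrac18\|v\|^2,\qquad 1-\lambda(g,v)\ge\frac{\langle g,v\rangle}{\theta}-\psi(g,v)-\delta\,\mathbf 1_{g\ne0}.$$

*Proof.* For the first claim, $\psi\le\log2+\frac\theta2(\|v\|-\theta)_+$, and the last term is at most $\|v\|^2/8$.

The second claim is an equality when $g=0$. For $g\ne0$, it states that $\lambda\le b/\theta+\psi+\delta$. There are three cases.

- If $b\le0$, then $\lambda=0$ and $\psi\ge\theta|b|/2\ge|b|/\theta$.
- If $0<b\le\theta/4$, then $\lambda-b/\theta=\frac{2b}\theta e^{-\theta b/2}\le\frac12e^{-\theta b/2}\le\psi$. Here we used $\log(1+x)\ge x/2$ on $[0,1]$.
- If $b>\theta/4$, then $\frac{2b}\theta e^{-\theta b/2}\le\frac12e^{-\theta^2/8}\le\delta$. Indeed, the left side decreases for $b\ge2/\theta$, and $\theta/4\ge2/\theta$. ∎

Consider one iteration from $(w,v)$ to $(w',v')$, with gradient $g$ and $w'=w+hv'$. We attach to it the weight

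$$W=\tfrac12\|v'\|^2-\tfrac12\|v\|^2+\psi(g,v)+\int_0^h\big(1-\Lambda(w+tv',v')\big)\,dt .$$

**Lemma 2.** *For every measurable $G\ge0$,*

$$\iint\mathbb E\big[e^WG(w',v')\mid w,v\big]\,dw\,dv\le\iint G(w,v)\,dw\,dv .$$

*Proof.* All integrands are non-negative, so we may integrate in any order. Integrating over $h$ first, the left side becomes

$$\iint\mathbb E\Big[e^{\frac12\|v'\|^2-\frac12\|v\|^2+\psi(g,v)}H(w,v')\ \Big|\ w,v\Big]\,dw\,dv, \tag{8}$$

where

$$H(w,v')=\int_0^\infty e^{-\int_0^h\Lambda(w+tv',v')\,dt}\,G(w+hv',v')\,dh .$$

Fix $w$ and $z$, and hence $g$. Equation (2) reads $Q(\eta)=\xi$, where

$$Q(\eta)=\theta\eta+\tfrac12\|v-\eta g\|^2-\tfrac12\|v\|^2 .$$

The function $Q$ is increasing on $\{\eta>0:Q(\eta)>0\}$, with derivative $b':=\theta-\langle g,v'\rangle$. The density of $\eta$ on $(0,\infty)$ is therefore at most

$$b'_+\exp\big(-\theta\eta-\tfrac12\|v'\|^2+\tfrac12\|v\|^2\big).$$

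The quadratic terms cancel those in (8).

For fixed $\eta$, change variables from $v$ to $v'=v-\eta g$, which is a translation. Since $b=b'-\eta\|g\|^2\ge b'-\eta$, the integral over $\eta$ at fixed $v'$ is at most

$$b'_+\int_0^\infty e^{-\theta\eta}\big(1+\mathbf 1_{g\ne0}\,e^{-\theta b'/2}e^{\theta\eta/2}\big)\,d\eta=\lambda(g,v').$$

Averaging over $z$, we find that (8) is at most $\iint\Lambda(w,v')H(w,v')\,dw\,dv'$.

Finally, for fixed $h$ and $v'$, change variables from $w$ to $w'=w+hv'$. The last integral equals

$$\iint G(w',v')\left[\int_0^\infty\Lambda(w'-hv',v')\,e^{-\int_0^h\Lambda(w'-tv',v')\,dt}\,dh\right]dw'\,dv' .$$

The bracket equals $1-\exp\big(-\int_0^\infty\Lambda(w'-tv',v')\,dt\big)$, which is at most $1$. ∎

Let $W_i$ be the weight of iteration $i$. We bound $\sum_{i<k}\mathbb EW_i$ from both sides.

*Upper bound.* Let $p_0$ be the density of $(w_0,v_0)$, and let $G$ be a Gaussian density on $\mathbb R^{2d}$. The Markov property and $k$ applications of Lemma 2 give

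$$\mathbb E\left[e^{\sum_{i<k}W_i}\,\frac{G(w_k,v_k)}{p_0(w_0,v_0)}\right]\le1 .$$

By Jensen's inequality,

$$\sum_{i<k}\mathbb EW_i\le\mathbb E\log p_0(w_0,v_0)-\mathbb E\log G(w_k,v_k).$$

Take $G=N(0,\sigma_w^2I/d)\otimes N(0,\sigma_v^2I/d)$, with $\sigma_v=\sqrt{3k}$ and $\sigma_w=1+\sqrt2\,k\sigma_v$. The first expectation on the right equals $-d\log(2\pi e/d)$. By (5), $-\mathbb E\log G(w_k,v_k)\le d\log(2\pi e\,\sigma_w\sigma_v/d)$. Hence

$$\sum_{i<k}\mathbb EW_i\le d\log(\sigma_w\sigma_v)\le d\log(6k^2). \tag{9}$$

*Lower bound.* Write $\psi_i=\psi(g_i,v_i)$. By (6), the integral in $W_i$ has expectation $1-\mathbb E\lambda(g_{i+1},v_{i+1})$. Lemma 1 and (7) then give

$$\mathbb EW_i\ge\mathcal E_{i+1}-\mathcal E_i-\delta\,\mathbb P(g_{i+1}\ne0),\qquad \mathcal E_i:=\mathbb E\Big[\tfrac12\|v_i\|^2+\tfrac1\theta f(w_i)-\psi_i\Big].$$

Summing over $i$ and using (9),

$$\mathcal E_k\le\mathcal E_0+d\log(6k^2)+\delta(M_k+1).$$

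By (A), $\mathbb Ef(w_0)\le\mathbb E\|w_0\|\le1$, so $\mathcal E_0\le\frac12+\frac13$. By Lemma 1,

$$\mathcal E_k\ge\tfrac38\mathbb E\|v_k\|^2+\tfrac1\theta\mathbb Ef(w_k)-\log2 .$$

The theorem follows, because $\frac56+\log2+\delta\le2$ and $d\log(6k^2)+2\le2d\log(9k)$. ∎

### A.2 Proof of Theorem 2

Let $S=\sum_{i<k}\mathbb E[\eta_i\mathbf 1_{g_i\ne0}]$. We first show that the step-size on mistakes is at least about $1/\theta$ on average.

**Lemma 3.** *For the perceptron loss, $\theta S\ge(1-\theta^{-2})M_k-1/\theta$.*

*Proof.* Let $m_j=\int_0^\infty t^je^{-\theta t-t^2/2}\,dt$. Then $\theta m_0+m_1=1$ and $0\le m_1\le\theta^{-2}$.

Condition on $g\ne0$ and $v$. If $b\ge0$, then

$$\mathbb P(\eta>t)=e^{-bt-\|g\|^2t^2/2}\ge e^{-\theta t-t^2/2}\big(1+(\theta-b)t\big).$$

Integrating over $t$ gives

$$\mathbb E[\eta\mid g,v]\ge m_0+m_1(\theta-b)=m_0+m_1\langle g,v\rangle. \tag{10}$$

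If $b<0$, then $\eta=\big(\sqrt{b^2+2\xi\|g\|^2}+|b|\big)/\|g\|^2$ exceeds its value at $b=0$ by at least $|b|$. Since $m_1\le1$, inequality (10) holds in this case too.

Now $\mathbb E\langle g_0,v_0\rangle=0$, because $v_0$ is centred and independent of $g_0$. By (7) and $f\ge0$,

$$\sum_{i<k}\mathbb E\langle g_i,v_i\rangle=\mathbb Ef(w_{k-1})-\mathbb Ef(w_0)\ge-1 .$$

Thus $S\ge m_0M_k-m_1$, which implies the claim. ∎

A mistake in iteration $i$ increases $\langle v,u\rangle$ by at least $\tau\eta_i$. Hence $\tau S\le\mathbb E\langle v_k,u\rangle\le(\mathbb E\|v_k\|^2)^{1/2}$. With Lemma 3 and $\theta\ge3$, this gives

$$M_k\le\frac38+\frac{9\theta}{8\tau}\big(\mathbb E\|v_k\|^2\big)^{1/2}. \tag{11}$$

We have two bounds on the momentum. Theorem 1 and $f\ge0$ give

$$\mathbb E\|v_k\|^2\le\tfrac{16}3d\log(9k)+\tfrac83\delta M_k. \tag{12}$$

Summing (4) over the mistakes and using Lemma 3 gives

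$$\mathbb E\|v_k\|^2=1+2M_k-2\theta S\le\tfrac53+2M_k/\theta^2. \tag{13}$$

An inequality $M\le\alpha+\beta\sqrt M$ implies $M\le2\alpha+\beta^2$. Substituting (12) and (13) into (11) therefore yields, respectively,

$$M_k\le\frac{6\theta}\tau\sqrt{d\log(9k)}+\frac{4\theta^2\delta}{\tau^2},\qquad M_k\le\frac{4\theta}\tau+\frac3{\tau^2}.$$

For $\theta=4\sqrt{\log(2/\tau)}$, we have $\delta=\tau^2/4$ and $3\le\theta\le3.34/\tau$. The first bound is then at most $8.3\,(\theta/\tau)\sqrt{d\log(9k)}$, and the second is at most $17/\tau^2$.

For $\theta=\sqrt{8\log(9k)}$, we have $\delta M_k\le1/9$. Then (12) gives $\mathbb E\|v_k\|^2\le6d\log(9k)$, and (11) gives $M_k\le8\sqrt d\log(9k)/\tau$. ∎

### A.3 Proof of Corollary 1

Project $w_i$, $v_i$ and $u$ onto the span of the support. This preserves all inner products with the examples. The projected iterates follow (1)–(2) in dimension $r$, starting from $N(0,I_r/d)$.

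In the proof of Theorem 1, give $G$ the variances $\sigma_w^2/r$ and $\sigma_v^2/r$. The right side of (9) becomes $r\log(6k^2d/r)$, so $r\log(9kd)$ may replace $d\log(9k)$. The other estimates need only that the initial second moments and $\|u\|$ are at most $1$.

For the uniform distribution on $c$ points, a classifier that errs on some point has error at least $1/c$. By Markov's inequality, $w_I$ does so with probability at most $cM_k/k$. This is at most $1/2$ for some $k=\tilde O(c\sqrt r/\tau)$. ∎

### A.4 Proof of Theorem 3

If $k<1000B^2$, then $1/\sqrt k\le32B/k$, and the $O(1/\sqrt k)$ rate of SGD suffices. We assume from now on that $k\ge1000B^2$, which implies $\epsilon\le1$.

*The losses (3) satisfy (A).* Fix $z$ and a point $w=(y,t)$ with $s>0$. Let

$$p=\nabla\phi(x,z),\qquad\beta=\phi(x,z)-\langle p,x\rangle-\epsilon+2 .$$

Since $\|x\|\le1$ and $\phi\ge0$, we have $\beta\ge0$. By convexity, $\beta\le\phi(0,z)+2\le3$.

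For any other point $w'=(y',t')$, the subgradient inequality for $\phi(\cdot,z)$ gives

$$5f(w',z)\ge\langle p,y'\rangle+\beta s'-2t',$$

with equality at $w'=w$. Also $s'\ge t'$ and $s'\ge\langle x,y'\rangle$. Hence a subgradient of $f(\cdot,z)$ at $w$ is

$$\tfrac15(p,\ \beta-2)\ \text{ if }t\ge\|y\|,\qquad \tfrac15(p+\beta x,\ -2)\ \text{ otherwise.}$$

When $s=0$, the vector $\frac15(0,-2)$ is a subgradient.

Each of these vectors has norm at most $1$ and defines a linear minorant of $f(\cdot,z)$ that is tight at $w$. This proves (A). It also shows that every such subgradient $g$ satisfies

$$\langle g,u\rangle\le f(u,z)=-\epsilon/5,\qquad\text{where }u=(x^*,1). \tag{14}$$

*The weighted loss is small.* For $1\le i\le k$, the right side of Theorem 1 in dimension $d+1$ is at most $B^2$. Let $V=\max_{0\le i\le k}(\mathbb E\|v_i\|^2)^{1/2}\ge1$. We have $f(w)\ge-\epsilon\|w\|/5$ and $\mathbb E\|w_i\|\le1+kV\le2kV$. Theorem 1 thus gives

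$$\tfrac38V^2\le B^2+\frac{2\epsilon k}{5\theta}V=B^2+\tfrac25BV .$$

It follows that $V\le3B$ and $\mathbb Es_k\le\mathbb E\|w_k\|\le4kB$. Theorem 1 also gives $\mathbb Ef(w_k)\le\theta B^2=\epsilon kB$. Therefore

$$\mathbb E[s_k\phi(x_k)]\le5\,\mathbb Ef(w_k)+\epsilon\,\mathbb Es_k\le9\epsilon kB. \tag{15}$$

*A run is accepted with probability at least $1/3$.* By (14) and (4),

$$\langle v_{i+1},u\rangle\ge\langle v_0,u\rangle+\frac{B}{5k}\Big(\sum_{j\le i}\xi_j-\tfrac12\|v_{i+1}\|^2\Big).$$

Multiply by $h_i$, sum over $i<k$, and use $\langle w_k,u\rangle\le2s_k$. We obtain

$$2s_k\ge Y+\frac B{5k}(Z-Z'),$$

where

$$Y=\Big\langle w_0+\sum_{i<k}h_iv_0,\ u\Big\rangle,\qquad Z=\Big(\sum_{j<k/2}\xi_j\Big)\Big(\sum_{k/2\le i<k}h_i\Big),\qquad Z'=\tfrac12\sum_{i<k}h_i\|v_{i+1}\|^2 .$$

We control the three terms separately.

- The variable $Y$ is symmetric, so $\mathbb P(Y\ge0)\ge1/2$.
- Chebyshev's inequality, applied to each factor, gives $\mathbb P(Z<k^2/16)\le16/k\le0.016$.
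- Since $\mathbb EZ'\le\frac92kB^2$, Markov's inequality gives $\mathbb P(Z'>k^2/32)\le144B^2/k\le0.144$.

Hence $s_k\ge kB/320$ with probability at least $1/3$, and the expected number of runs is at most $3$.

The output has the law of $x_k$ conditioned on acceptance. By (15) and $\phi\ge0$,

$$\mathbb E\phi(\hat x)\le3\cdot\frac{320}{kB}\cdot9\epsilon kB=O(\epsilon),\qquad \epsilon=\frac{\sqrt{24(d+1)}\,\log(9k)}{k}. \qquad∎$$

### A.5 Proof of Proposition 1

Let $x^*$ have independent coordinates, uniform on $\{\pm1/\sqrt d\}$. For each $j\le d$, the loss is $|x_j-x_j^*|$ with probability $1/(2k)$. With the remaining probability, the loss is zero.

By Wald's identity, the expected number of observations of loss $j$ is at most $1/2$. It is therefore unobserved with probability at least $1/2$. On that event, $x_j^*$ is independent of the output, and the conditional mean of $|\hat x_j-x_j^*|$ is at least $1/\sqrt d$. Averaging over $x^*$,

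$$\mathbb E\phi(\hat x)\ge d\cdot\frac1{2k}\cdot\frac12\cdot\frac1{\sqrt d}=\frac{\sqrt d}{4k}.\qquad∎$$

### A.6 Proof of Corollary 2

Let $F$ be the function, and let $F^*\in[F(0)-1,F(0)]$ be its minimum over the unit ball. To test a level $l$, apply the procedure of Theorem 3 to $\phi=(F-l)_+$. Choose $k=\tilde O(\sqrt d/\epsilon)$ so that the bound of the theorem is at most $\epsilon/8$. Abort the procedure if it needs more than $12k$ evaluations. The test succeeds if it returns a point with $F(\hat x)\le l+\epsilon/2$, which takes one evaluation to check.

If $l\ge F^*$, interpolation holds. Two applications of Markov's inequality then show that the test succeeds with probability at least $1/2$.

Now perform $J=\lceil\log_2(2/\epsilon)\rceil$ steps of bisection on $[F(0)-1,F(0)]$, testing each midpoint $\lceil\log_2(3J)\rceil$ times. Move the upper endpoint if some test succeeds, and the lower endpoint otherwise. With probability at least $2/3$, the lower endpoint never exceeds $F^*$. We always hold a point of the ball whose value is at most the upper endpoint plus $\epsilon/2$. The final interval has length at most $\epsilon/2$, so this point is $\epsilon$-optimal. ∎
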